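# THE MIXABILITY OF FOLLOW-THE-PERTURBED-LEADER BEYOND PRODUCTS AND BEYOND GUMBEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that perturbs variable-value pairs instead of whole actions must lower its learning rate to keep constant regret against a mixable loss. For standard Gumbel noise the factor lost, called the temperature, is known to equal fractional certificate complexity on product decision sets, and to lie between that complexity and twice it elsewhere. We settle whether equality always holds: it does not. It fails for the selection of two items out of $n$, and on partial Boolean functions the ratio can exceed $1.316$. We also enlarge the range in which it holds. On products it is true for a nonparametric class of noise laws, with a separate law and scale for every pair. This is the first case of a bound for decision sets defined by conflicts, which lowers the factor two to $4/3$ for every readout of a permutation. Finally, on every decision set, the temperature is one exactly when the certificate complexity is one.

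## 1 INTRODUCTION

Exponential weights has bounded regret against an $\eta$-mixable loss when run at step $\eta$ (Vovk, 1998). On a combinatorial decision set, follow-the-perturbed-leader (Kalai & Vempala, 2005) and perturb-and-MAP (Papandreou & Yuille, 2011) replace it by one optimizer call on an objective with a noise term for each variable-value pair. Anonymous (2026) measured the cost of this replacement. With standard Gumbel noise and a loss that depends on the action through a readout $M$, the largest safe step is $\eta/\kappa^*(M)$ for a constant called the temperature, and

$$\kappa^*(M)=\mathrm{FC}(M)\ \text{ on products},\qquad \mathrm{FC}(M)\le\kappa^*(M)\le2\,\mathrm{FC}(M)\ \text{ in general}.$$

Here $\mathrm{FC}$ is fractional certificate complexity.

The proof of the identity uses two special facts. A Gumbel-perturbed variable is a softmax, and a product contains every hybrid of two actions. Yet every temperature computed in that paper equals $\mathrm{FC}(M)$, including those of the non-product examples. We ask how much of each hypothesis the identity needs.

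### 1.1 Our Results

The Gumbel hypothesis can be weakened. Suppose that the noise of pair $j$ is at least as dispersed as a Gumbel of scale $1/\lambda_j$ and satisfies a matching moment condition. Then the temperature on a product is exactly the certificate complexity in which pair $j$ costs $\lambda_j$ (Theorem 1). The class includes Gumbels of unequal scales, logistic noise, and sums of a Gumbel and a Gaussian.

The same theorem reaches past products. If the decision set is described by at-most-one constraints, with each pair in at most $d$ of them, the factor two improves to $2d/(d+1)$. Products have $d=1$ and permutations have $d=2$.

At the bottom of the scale no structure is needed. On every decision set, $\kappa^*(M)=1$ if and only if $\mathrm{FC}(M)=1$ (Theorem 2). This characterizes the instances on which the perturbed leader keeps the full step of exponential weights.

In general, however, the identity is false (Theorem 3). On the two-element subsets of a large set, with standard Gumbel noise, the step $\eta/\mathrm{FC}(M)$ can incur linear regret. An amplified construction gives Boolean readouts with $\kappa^*(M)>1.316\,\mathrm{FC}(M)$. The worst ratio over all decision sets thus lies between $1.316$ and $2$. We do not determine its exact value.

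Section 2 gives the definitions, Sections 3 and 4 state and explain the results, and Appendices A to D prove them.

### 1.2 Related Work

The closest work is Anonymous (2026). We take from it the definition of temperature, the curvature criterion, the lower bound through the dual program, and the averaging of conditional potentials. Our bound for conflicts extends its argument by overlapping certificates and hybrids. Theorem 2 completes its result that the temperature is one when every action has a pair used by no other action.

Abernethy et al. (2015) control the curvature of a perturbed maximum by the hazard rate of the noise. For identically distributed noise on the simplex, Wei (2026, Theorem 16) bounds the Hessian by the covariance times twice the largest hazard rate. We remove that factor two under a stronger condition, a comparison with the Gumbel in the dispersive order (Shaked, 1982). Gumbels of unequal scales appear in choice modeling (Bhat, 1995).

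The lemma behind Theorem 2 is a continuous version of the satisfiability coding argument of Paturi et al. (1997). Amano (2011) used that argument to remove a factor two from the average sensitivity of bounded-width formulas, and Scheder & Tan (2013) refined his bound. Ambainis et al. (2021) separate fractional certificate complexity from the classical adversary bound on partial functions. Their example has a one-hot domain and hence temperature one, so it does not separate the quantities studied here.

## 2 Setting

A *decision set* $V$ is a finite set of $n$-tuples, called actions. We identify an action $v$ with its set of *pairs* $(i,v_i)$, consider only pairs that occur in some action, and write $z(U)=\sum_{j\in U}z_j$. A *readout* is a map $M$ from $V$ onto a set $Y$ of at least two outputs.

Each pair $j$ has an independent, integrable noise term $\xi_j$. At scores $x\in\mathbb R^V$, the *winner* maximizes the total score $x_v+\xi(v)$. Let $r_v(x)$ be the probability that $v$ wins, and let $A(x)$ be the expected maximum. For base scores $\theta\in\mathbb R^V$ and output scores $s\in\mathbb R^Y$, put $A_\theta(s)=A(\theta+s\circ M)$, and let $p(\theta,s)$ be the law of the winner's output.

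**Definition 1 (temperature; Anonymous, 2026).** A number $\kappa>0$ is *admissible* if

$$A_\theta(s+g)-A_\theta(s)\le\frac1\kappa\log\sum_{y}p_y(\theta,s)e^{\kappa g_y}\qquad\text{for all }\theta,s,g.\tag{1}$$

The *temperature* $\kappa^*(M)$ is the infimum of the admissible numbers.

Consider a learner that starts at $s_1=0$, pays $-\eta^{-1}\log\sum_yp_y(\theta,s_t)e^{-\eta\ell_t(y)}$ on the loss vector $\ell_t$, and sets $s_{t+1}=s_t-\alpha\ell_t$. For standard Gumbel noise, Proposition 1 of Anonymous (2026) states that its regret against the best output is bounded when $\alpha\le\eta/\kappa^*(M)$. For every larger $\alpha$, some base score and loss sequence make the regret grow linearly.

**Definition 2 (rates).** A random variable is *$\lambda$-dispersed* if its distribution function $F$ is continuously differentiable, takes values in $(0,1)$, and satisfies

$$F'\le\lambda F\log(1/F).\tag{2}$$

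The noise *has rates* $\lambda=(\lambda_j)$ if each $\xi_j$ is $\lambda_j$-dispersed and $\mathbb Ee^{t\xi_j}<\infty$ for $-\max_l\lambda_l<t<\lambda_j$.

Gumbels of arbitrary scales $1/\lambda_j$ qualify, with equality in (2). Standard logistic noise has all rates one, because $1-F\le\log(1/F)$. So does a standard Gumbel plus an independent Gaussian, by concavity of $F\log(1/F)$.

**Definition 3 (weighted certificates).** A *certificate* at $v$ is a nonnegative weighting $z$ of the pairs of $v$ such that $z(v\setminus u)\ge1$ whenever $M(u)\ne M(v)$. Put

$$\mathrm{FC}_\lambda(M)=\max_{v\in V}\ \min\Big\{\sum_{j\in v}\lambda_jz_j:\ z\text{ is a certificate at }v\Big\}.$$

With all rates one this is the fractional certificate complexity $\mathrm{FC}(M)$ (Tal, 2013; Gilmer et al., 2013).

## 3 Products and Decision Sets with Conflicts

Call a set of pairs *exclusive* if no action contains two of them.

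**Definition 4 (conflict degree).** A decision set has *conflict degree at most $d$* if there is a family $\mathcal Q$ of exclusive sets such that every pair belongs to at most $d$ members, and every set of pairs meeting each member at most once is contained in an action.

For a product, take one exclusive set per variable, so $d=1$. For permutations, where a pair is a row and its assigned column, take the rows and the columns, so $d=2$. Proper colorings of a graph of maximum degree $\Delta$ with more than $\Delta$ colors have conflict degree at most $\Delta+1$.

**Theorem 1 (the temperature under conflicts).** *Let the noise have rates $\lambda$.*

(a) *On every decision set, $\mathrm{FC}_\lambda(M)\le\kappa^*(M)\le2\,\mathrm{FC}_\lambda(M)$.*

(b) *If $V$ has conflict degree at most $d$, then*
$$\kappa^*(M)\le\frac{2d}{d+1}\,\mathrm{FC}_\lambda(M).$$
*In particular, $\kappa^*(M)=\mathrm{FC}_\lambda(M)$ on every product, and $\kappa^*(M)\le\frac43\mathrm{FC}_\lambda(M)$ on permutations.*

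The identity of Anonymous (2026) is the case of standard Gumbel noise and $d=1$. A condition on the tails alone would not suffice. For one binary variable with standard exponential noise, the choice probability has slope $\frac12$ where its variance is $\frac14$, so the temperature is at least two.

The proof conditions on the noise outside an exclusive set. The remaining choice need not be a softmax, but (2) and an integration by parts bound its curvature. Summing over $\mathcal Q$ charges every certificate $d$ times. For two actions with different outputs, at least one unit of these $d$ is shared by their certificates and counts in full. The other $d-1$ units count at half value, which gives the ratio $2d/(d+1)$.

## 4 General Decision Sets

We first describe all instances of temperature one.

**Theorem 2 (temperature one).** *Let all rates be one. On every decision set the following are equivalent:*

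(i) $\kappa^*(M)=1$;

(ii) $\mathrm{FC}(M)=1$;

(iii) *every action contains a pair used by no action of a different output.*

For example, color the elements of a ground set, let the actions be the indicator vectors of its nonempty monochromatic subsets, and let the loss read the color. The temperature is one, although actions of the same color share their noise.

Such sharing is the difficulty. After conditioning on the pairs used by several outputs, the best scores of the different outputs are independent. Each is a maximum of overlapping sums and need not be Gumbel. We prove that it still satisfies (2). The larger noise class therefore enters the proof even when the original noise is Gumbel.

At certificate complexity two the identity can already fail.

**Theorem 3 (failure of the identity).** *Let the noise be standard Gumbel.*

(a) *For all large $n$, the readout $M(v)=v$ on $\{v\in\{0,1\}^n:\sum_iv_i=2\}$ has $\mathrm{FC}(M)=2$ and $\kappa^*(M)>2.003$.*

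(b) *Let $I=\sum_{l\ge0}(l!)^{-2}$. For every $c<3/I=1.3160\ldots$, some two-valued readout on a subset of a Boolean cube has $\kappa^*(M)>c\,\mathrm{FC}(M)$.*

Both parts use one effect. Suppose that the optimizer picks one item among many red and blue ones. The runner-up has the other color half of the time, and only those ties create curvature for the color readout. Now add actions that take two items of one color. They tend to win when the two best items agree in color. Conditional on a single item winning, the runner-up can then be biased toward the other color.

Part (a) realizes this conditioning by testing the curvature in a direction that vanishes on the added actions. Part (b) lets the optimizer select one of many independent blocks, in a way that favors blocks where the conditioning event holds. Certifying the selected block has a fixed cost, which becomes negligible when the readout is the parity of many copies.

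## 5 Conclusion

Fractional certificate complexity gives the exact temperature on products for a broad class of noise laws, and it recognizes temperature one on every decision set. It is not a formula for the temperature in general, even to leading order. Two constants remain open: the worst ratio $\kappa^*/\mathrm{FC}$, now between $3/I$ and $2$, and the best factor at each conflict degree $d\ge2$.

## A Curvature

This appendix assumes only that each $\xi_j$ is integrable and $\lambda_j$-dispersed. Its density $f_j=F_j'$ is then continuous and bounded by $\lambda_j/e$. The first lemma extends the curvature criterion of Anonymous (2026).

**Lemma A.1 (couplings and the criterion).** *The function $A$ is twice continuously differentiable, $\nabla A=r$, and*

$$h^\top\nabla^2A\,h=\mathcal E(h):=\sum_{\{u,v\}}c_{uv}(h_u-h_v)^2.$$

*For any $j\in v\setminus u$, let $T$ be the value of $\xi_j$ at which $u$ and $v$ tie, given the other noise. Then*

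$$c_{uv}=\mathbb E\big[f_j(T)\,\mathbb 1\{u\text{ and }v\text{ are both optimal when }\xi_j=T\}\big].\tag{A.1}$$

*A number $\kappa>0$ is admissible if and only if*

$$\mathcal E(h)\le\kappa\sum_vr_vh_v^2\quad\text{for every }x\text{ and every }h\text{ of the form }g\circ M.\tag{A.2}$$

*Proof.* The winner is almost surely unique, so dominated convergence gives $\nabla A=r$.

Condition on all noise but $\xi_j$. Let $t_j+\xi_j$ be the best total score among actions containing $j$, and let $t_0$ be the best among the rest. Each group almost surely has a unique best action, its *leader*, and

$$r_v=\mathbb E\big[\mathbb 1\{v\text{ leads}\}\,(1-F_j(t_0-t_j))\big].$$

The score $x_u$ enters only through $t_0$, which is $1$-Lipschitz in $x_u$ and almost surely has derivative $\mathbb 1\{u\text{ leads}\}$. Hence

$$c_{uv}:=-\partial r_v/\partial x_u=\mathbb E\big[\mathbb 1\{u,v\text{ lead}\}f_j(t_0-t_j)\big],$$

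which is (A.1). The integrand is bounded and almost surely continuous at each given $x$, so $c_{uv}$ is continuous. Since $\sum_vr_v=1$, the diagonal derivatives also exist and are continuous. The Hessian is therefore symmetric with zero row sums, which gives its stated form.

Adding a constant to $h$ does not change $\mathcal E(h)$. Thus (A.2) is equivalent to $\nabla^2A_\theta\preceq\kappa(\operatorname{diag}p-pp^\top)$. Expanding (1) to second order in $g$ shows that this is necessary.

For sufficiency, let $\Phi(w)=\exp(\kappa A_\theta(\kappa^{-1}\log w))$ on the positive orthant. It is homogeneous of degree one, and

$$\nabla^2\Phi=\frac{\Phi}{\kappa}\operatorname{diag}(w)^{-1}\big[\nabla^2A_\theta-\kappa(\operatorname{diag}p-pp^\top)\big]\operatorname{diag}(w)^{-1}\preceq0.$$

Concavity and homogeneity give $\Phi(w')\le\langle\nabla\Phi(w),w'\rangle$. At $w=e^{\kappa s}$ and $w'=e^{\kappa(s+g)}$ this is (1). □

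The next lemma takes the place of the softmax formula.

**Lemma A.2 (an exclusive set).** *Let $Q$ be a nonempty exclusive set. Let $\phi_v$, for $v\in V$, be vectors in a real Hilbert space, with $\phi_v=0$ when $v\cap Q=\emptyset$. Then*

$$\sum_{\{u,v\}:\,u\cap Q\ne v\cap Q}c_{uv}\|\phi_u-\phi_v\|^2\le\sum_{j\in Q}\lambda_j\sum_{v\ni j}r_v\|\phi_v\|^2.$$

*Proof.* Condition on the noise outside $Q$ and group the actions by their intersection with $Q$. For $j\in Q$, let $t_j+\xi_j$ be the total score of the leader of group $j$, and write $\phi_j$ for its vector. Let $t_0$ be the best total score of an action missing $Q$, or $-\infty$ if there is none. Put

$$G_j(t)=F_j(t-t_j),\qquad G=\prod_{j\in Q}G_j,\qquad H_j=-\log G_j,\qquad \rho_j=G_j'/G_j=-H_j'.$$

By (2), $\rho_j\le\lambda_jH_j$. The leader of group $j$ wins with conditional probability $\pi_j=\int_{t_0}^\infty\rho_jG$. For $l\in Q\setminus\{j\}$,

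$$-\frac{\partial\pi_j}{\partial t_l}=\int_{t_0}^\infty\rho_j\rho_lG,\qquad-\frac{\partial\pi_j}{\partial t_0}=\rho_j(t_0)G(t_0).$$

These derivatives are bounded. As in Lemma A.1, the coupling of two actions in different groups is the expectation of the corresponding derivative times the indicator that both lead. The left side of the lemma is therefore the expectation of

$$\sum_{\{j,l\}}\|\phi_j-\phi_l\|^2\int_{t_0}^\infty\rho_j\rho_lG+\sum_j\|\phi_j\|^2\rho_j(t_0)G(t_0).\tag{A.3}$$

Now

$$\sum_{\{j,l\}}\rho_j\rho_l\|\phi_j-\phi_l\|^2=\Big(\sum_l\rho_l\Big)\sum_j\rho_j\|\phi_j\|^2-\Big\|\sum_j\rho_j\phi_j\Big\|^2,$$

and $G\sum_l\rho_l=G'$. Dropping the last square and using $\rho_j\le\lambda_jH_j$ bounds (A.3) by

$$\sum_j\lambda_j\|\phi_j\|^2\Big(\int_{t_0}^\infty H_jG'+H_j(t_0)G(t_0)\Big)=\sum_j\lambda_j\|\phi_j\|^2\pi_j.$$

The equality is integration by parts. When $t_0=-\infty$ the boundary terms are absent, and $H_jG\le H_je^{-H_j}\to0$ at $-\infty$. Taking expectations proves the lemma. □

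## B Proof of Theorem 1

*Proof of the lower bound.* Let $\kappa$ be admissible and $N>0$. Add (1) at $(s,Ne_y)$ to (1) at $(s+Ne_y,-Ne_y)$, and use $\log(1+t)\le t$. This gives

$$0\le p_y(\theta,s)(e^{\kappa N}-1)-p_y(\theta,s+Ne_y)(1-e^{-\kappa N}),$$

so $p_y(\theta,s+Ne_y)\le e^{\kappa N}p_y(\theta,s)$.

Choose $v$ attaining $\varphi=\mathrm{FC}_\lambda(M)$. Let $y=M(v)$, and let $O$ be the set of actions with other outputs. Take $s=-Ne_y$, set $\theta=0$ on $O\cup\{v\}$, and let the remaining base scores tend to $-\infty$. Then

$$\Pr[\xi(v)>\xi(u)\ \forall u\in O]\le e^{\kappa N}\Pr[\xi(v)-\xi(u)>N\ \forall u\in O].\tag{B.1}$$

The left side is positive, because every noise term is unbounded in both directions.

By linear programming duality there are weights $\omega_u\ge0$ on $O$, of total $\varphi$, with $\sum_{u\not\ni j}\omega_u\le\lambda_j$ for every $j\in v$. Write

$$X=\sum_{u\in O}\omega_u(\xi(v)-\xi(u))=\sum_jq_j\xi_j.$$

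For $j\in v$ we have $0\le q_j\le\lambda_j$. For $j=(i,a)\notin v$ we have $-\lambda_{(i,v_i)}\le q_j\le0$. By Definition 2 and independence, $\mathbb Ee^{\nu X}<\infty$ for $0<\nu<1$.

The event on the right of (B.1) implies $X\ge\varphi N$. That side is thus at most $e^{(\kappa-\nu\varphi)N}\mathbb Ee^{\nu X}$. Letting $N\to\infty$ and then $\nu\uparrow1$ gives $\kappa\ge\varphi$. □

*Proof of the upper bounds.* Let $\mathcal Q$ be any family of nonempty exclusive sets, with repetitions allowed, that covers every pair exactly $d$ times. Fix an optimal certificate $z^v$ at every action, and put $z_Q^v=z^v(v\cap Q)$. For $h=g\circ M$ define

$$\phi_v^Q=h_v\mathbb 1_{[0,z_Q^v]}\in L^2(\mathbb R_+).$$

Apply Lemma A.2 to every $Q\in\mathcal Q$. The right sides sum to at most $d\,\mathrm{FC}_\lambda(M)\sum_vr_vh_v^2$.

Fix $u,v$ with different outputs. Say that $Q$ *separates* them if $u\cap Q\ne v\cap Q$, and let $o$ be the sum of $\min\{z_Q^u,z_Q^v\}$ over the separating $Q$. In the sum of the left sides, the coefficient of $c_{uv}$ is

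$$o(h_u-h_v)^2+\big(d\,z^u(u\setminus v)-o\big)h_u^2+\big(d\,z^v(v\setminus u)-o\big)h_v^2.$$

The multipliers of $h_u^2$ and $h_v^2$ are nonnegative and at least $d-o$. Since $h_u^2+h_v^2\ge\frac12(h_u-h_v)^2$, the coefficient is at least

$$\tfrac12(d+o)(h_u-h_v)^2.\tag{B.2}$$

For (a), take the family of singletons, so that $d=1$. Then (B.2) gives (A.2) with $\kappa=2\,\mathrm{FC}_\lambda(M)$.

For (b), take the family of Definition 4 and add singletons until every pair is covered exactly $d$ times. We claim that $o\ge1$.

Start from the set $u\cup v$. Whenever a member $Q$ meets it twice, one of the two pairs lies in $u\setminus v$ and the other in $v\setminus u$. Mark the one with the smaller certificate weight, breaking ties arbitrarily. The unmarked pairs meet every member at most once, so they lie in an action $w$. Every pair of $u\setminus w$ or $v\setminus w$ is marked, and therefore

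$$z^u(u\setminus w)+z^v(v\setminus w)\le o.$$

The output of $w$ differs from $M(u)$ or from $M(v)$, so one of the two terms is at least one. This proves the claim. Consequently

$$\frac{d+1}{2}\,\mathcal E(h)\le d\,\mathrm{FC}_\lambda(M)\sum_vr_vh_v^2,$$

and Lemma A.1 applies. □

## C Proof of Theorem 2

The main step is a closure property. Identity (C.1) below plays the role of the coding inequality of Paturi et al. (1997).

**Lemma C.1 (maxima of subset sums).** *Let $\xi_1,\dots,\xi_m$ be independent and $1$-dispersed. Let $\mathcal U$ be a nonempty family of nonempty subsets of $[m]$, with real numbers $a_U$. Then $S=\max_{U\in\mathcal U}\{a_U+\xi(U)\}$ is $1$-dispersed.*

*Proof.* Let $E=\{S\le t\}$ and $G(t)=\Pr[E]$. The noise is unbounded in both directions and the sets are nonempty, so $0<G<1$.

Let $\mathcal U_j$ consist of the sets whose largest element is $j$. Below, $j$ ranges over the indices with $\mathcal U_j\ne\emptyset$. Put

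$$T_j=t-\max_{U\in\mathcal U_j}\{a_U+\xi(U\setminus\{j\})\}.$$

Then $T_j$ depends only on $t$ and $\xi_1,\dots,\xi_{j-1}$, and $E=\bigcap_j\{\xi_j\le T_j\}$. Integrating out the noise in decreasing order of index gives

$$\mathbb E\Big[\mathbb 1_E\prod_j\frac1{F_j(T_j)}\Big]=1.\tag{C.1}$$

Jensen's inequality, conditional on $E$, now yields

$$\mathbb E\Big[\mathbb 1_E\sum_j\log\frac1{F_j(T_j)}\Big]\le G(t)\log\frac1{G(t)}.\tag{C.2}$$

Let $E_j$ be the event that every set scores at most $t$ once $\xi_j$ is replaced by $T_j$. It does not depend on $\xi_j$. The maximizing set is almost surely unique. Splitting according to its largest element $j$ and conditioning on all noise but $\xi_j$ shows that $S$ has density

$$G'(t)=\sum_j\mathbb E[f_j(T_j)\mathbb 1_{E_j}].$$

This density is continuous, by dominated convergence. Indeed, the constraints in $E_j$ from sets containing $j$ do not depend on $t$, and each of the other constraints is tight with probability zero.

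Lowering $\xi_j$ cannot raise any score, so $E_j\cap\{\xi_j\le T_j\}\subseteq E$. By (2),

$$\mathbb E[f_j(T_j)\mathbb 1_{E_j}]=\mathbb E\Big[\frac{f_j(T_j)}{F_j(T_j)}\mathbb 1_{E_j}\mathbb 1\{\xi_j\le T_j\}\Big]\le\mathbb E\Big[\mathbb 1_E\log\frac1{F_j(T_j)}\Big].$$

Summing over $j$ and applying (C.2) gives $G'\le G\log(1/G)$. □

*Proof of Theorem 2.* Every certificate has total weight at least one, so (i) implies (ii) by Theorem 1(a).

A certificate at $v$ of total weight one has all of its support outside every action of a different output. Any pair in that support witnesses (iii). Thus (ii) implies (iii).

Assume (iii). Let $P_y$ be the set of pairs used only by actions of output $y$. These sets are disjoint, and each action of output $y$ meets $P_y$ and none of the others. Fix $\theta$ and condition on the noise outside $\bigcup_yP_y$. The variables

$$S_y=\max_{v:\,M(v)=y}\{\theta_v+\xi(v)\}$$

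are then independent and integrable. They are $1$-dispersed by Lemma C.1, where among actions with the same intersection with $P_y$ we keep only the best.

The conditional mechanism therefore has a single variable, with values $y$ and noise $S_y$. Apply Lemma A.2 with $Q$ the set of all its pairs and with $\phi=h$. This gives (A.2) at $\kappa=1$, so (1) holds conditionally at $\kappa=1$. The right side of (1) is concave in $p$, so the inequality survives averaging over the conditioning. Hence $\kappa^*(M)\le1$, and Theorem 1(a) gives equality. □

## D Proof of Theorem 3

We now identify a binary action with its set of ones. Up to a term common to all actions, its noise is the sum over this set of the independent standard logistic variables $\delta_i=\xi_{(i,1)}-\xi_{(i,0)}$. Their distribution function is $\sigma(t)=1/(1+e^{-t})$. The proof of (A.1) applies unchanged with $\delta_i$ in place of $\xi_j$.

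*Proof of Theorem 3(a).* Weight one on the two selected variables is a certificate. With at least four variables, exchanging the two selected items for two different unselected ones gives two constraints on disjoint sets of variables. Hence $\mathrm{FC}(M)=2$.

Sending base scores to $-\infty$ in (1) shows that deleting actions cannot raise the temperature. It therefore suffices to treat the following subfamily for one large $n$.

Take four disjoint groups $R,B,W^+,W^-$ of $n$ items each, and put $W=W^+\cup W^-$. A *mixed* action is $\{w,a\}$ with $w\in W$ and $a\in R\cup B$, and has score $0$. A *pure* action consists of two items of $R$ or two items of $B$, and has score $-\log5$. Give sign $+1$ to $R\cup W^+$ and sign $-1$ to the other items. Let $h$ be the product of the two signs on mixed actions, and zero on pure ones.

Put $X_i=ne^{-\delta_i}$, so that $\Pr[X_i>t]=n/(n+t)$. The winner minimizes a cost, which is $X_wX_a$ for a mixed action and $5X_aX_{a'}$ for a pure one. Let $\tau=\frac15\min_{w\in W}X_w$.

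As $n\to\infty$, the values in each group converge to a Poisson process of rate one, and the density of $\tau$ converges to $10e^{-10t}$. The density of $X_i$ at $t$ is asymptotic to $1/n$, and the density of $\delta_i$ at the corresponding point is asymptotic to $t/n$.

We apply (A.1) and Fatou's lemma to three disjoint families of ties. In each, the listed conditions make both actions optimal. Expectations below refer to the limiting law of $\tau$.

1. *The actions $\{w,a\}$ and $\{w,a'\}$, with $a\in R$ and $a'\in B$.* Require that $w$ minimize $X$ on $W$, that $X_a=X_{a'}=t$, and that all other values in $R\cup B$ exceed $\max\{t,\tau\}$. The contribution to $\liminf\mathcal E(h)$ is at least
$$4\,\mathbb E\int_0^\infty te^{-2\max\{t,\tau\}}dt=\mathbb E\big[e^{-2\tau}(1+2\tau+2\tau^2)\big]=\frac{215}{216}.$$

2. *The actions $\{w,a\}$ and $\{w',a\}$, with $w\in W^+$ and $w'\in W^-$.* Require that $X_w=X_{w'}=t$ be the minimum on $W$, that $a$ minimize $X$ on $R\cup B$, and that each of $R$ and $B$ have at most one value below $t/5$. The contribution is at least
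$$4\int_0^\infty te^{-2t}e^{-2t/5}(1+t/5)^2dt=\frac{275}{288}.$$

3. *A mixed action $\{w,a\}$ and a pure action $\{a,a'\}$.* Require that $w$ minimize $X$ on $W$, that $X_a<\tau=X_{a'}$, and that all other values in $R\cup B$ exceed $\tau$. There are $2n(n-1)$ choices of $(a,a')$, and the contribution is at least
$$2\,\mathbb E[\tau^2e^{-2\tau}]=\frac5{216}.$$

Thus $\liminf\mathcal E(h)\ge1705/864$.

The sum $\sum_vr_vh_v^2$ is the probability that a mixed action wins. This requires the group containing the minimum on $R\cup B$ to have no second value below $\tau$. Its upper limit is therefore at most

$$\mathbb E\Big[e^{-2\tau}+\int_0^\tau2e^{-2t}e^{-(\tau-t)}dt\Big]=\mathbb E[2e^{-\tau}-e^{-2\tau}]=\frac{65}{66}.$$

By (A.2), $\liminf\kappa^*(M)\ge\frac{1705}{864}\cdot\frac{66}{65}=\frac{3751}{1872}>2.003$. □

Part (b) is built from a *gadget* with $n$ red and $n$ blue items. Fix $b>0$ and now put $X_i=\delta_i-b$. Its distribution function is $F(t)=\sigma(t+b)$, and its density $f$ decreases on $[0,\infty)$. Let $\varepsilon=F(0)/(nf(0))$.

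A nonempty set $U$ of items has base score $-b|U|$, lowered by $\varepsilon$ if it contains both colors. Its total score is thus

$$X(U)-\varepsilon\,\mathbb 1\{U\text{ contains both colors}\}.$$

Let $D\ge0$ be the best total score minus the best total score of a singleton, and put

$$\gamma=n^2\int_{-\infty}^{\varepsilon}f(t)^2F(\min\{t,0\})^{2n-2}dt.$$

**Lemma D.1 (the gadget).**

(i) *If a red and a blue item both have value $t\le\varepsilon$, and all other values are at most $\min\{t,0\}$, then these two singletons are optimal.*

(ii) $\displaystyle\liminf_{n\to\infty}\frac{4\gamma}{\Pr[D=0]}\ge\frac{3\sigma(b)}{I}$.

*Proof.* (i) A set containing both distinguished items scores at most $2t-\varepsilon\le t$. In any other set the largest value is at most $t$ and the remaining values are nonpositive.

(ii) The integral over $[0,\varepsilon]$ in $\gamma$ is asymptotic to

$$\varepsilon f(0)^2F(0)^{2n-2}=f(0)F(0)^{2n-1}/n.$$

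The integral over $(-\infty,0]$ equals $F(0)^{2n-1}/(2n-1)$ times the mean of $f$ under the distribution function $(F/F(0))^{2n-1}$ on that half-line. This distribution concentrates at zero. Hence

$$\gamma\sim\tfrac32\,nf(0)F(0)^{2n-1}.$$

Suppose that $D=0$ and the best singleton has a positive value. No enlargement of it has a higher score. So the other items of its color are nonpositive, and the positive values of the opposite color sum to at most $\varepsilon$. Split the latter event by the number $l$ of positive values. These lie in a simplex of volume $\varepsilon^l/l!$, so the event has probability at most

$$\sum_{l=0}^n\binom nlF(0)^{n-l}\frac{(f(0)\varepsilon)^l}{l!}\le F(0)^n\sum_{l\ge0}\frac1{(l!)^2}=F(0)^nI.$$

Consequently

$$0<\Pr[D=0]\le F(0)^{2n}+2n(1-F(0))F(0)^{2n-1}I.$$

The claim follows from $f(0)/(1-F(0))=\sigma(b)$. □

*Proof of Theorem 3(b).* A *block* consists of $k$ gadgets and $m$ further binary variables, its *guards*. It is *active* if all guards are zero and every gadget selects a singleton. It is *idle* if exactly one guard is one and every gadget selects a nonempty set.

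Take $L\ge2$ blocks on disjoint variables. Let $V$ consist of the assignments with one active block and $L-1$ idle blocks. Let $M$ be the parity of the number of red singletons in the active block.

The $m$ guards and the $k$ selected items of the active block determine the output. Weight one on these variables is a certificate, so

$$\mathrm{FC}(M)\le k+m.\tag{D.1}$$

Give each action the sum of the base scores of all its gadgets, and let $h=(-1)^M$. Then $\sum_vr_vh_v^2=1$, so $\kappa^*(M)\ge\mathcal E(h)$.

In a block whose gadgets have gaps $D_1,\dots,D_k$, the best active score minus the best idle score is

$$Z=-D_1-\dots-D_k-\max_{i\text{ a guard}}\delta_i.$$

These variables are independent and identically distributed across blocks, and the winner activates the block with the largest one. Let $N$ be the maximum of $Z$ over blocks $2,\dots,L$, and define

$$P(t)=\mathbb E\big[\sigma(-t-D_1-\dots-D_k)^m\big],\qquad C(t)=\mathbb E\big[\sigma(-t-D_2-\dots-D_k)^m\big].$$

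Then $P(t)=\Pr[Z>t]$, and symmetry gives $\mathbb EP(N)=1/L$.

Consider the pairs of actions that activate block 1 and differ only in its first gadget, where one selects a red item and the other a blue item. Restrict (A.1) to the event of Lemma D.1(i), on which $D_1=0$. Summed over the $n^2$ choices of the two items, the noise of this gadget contributes the factor $\gamma$.

The remaining noise is independent of that gadget. It almost surely determines one best singleton in each other gadget of block 1, and one best idle assignment in each other block. The two actions completed in this way are optimal when block 1 has $Z\ge N$. With $D_1=0$ this has probability $\mathbb EC(N)$. The couplings of these pairs therefore sum to at least $\gamma\,\mathbb EC(N)$.

The same holds for each of the $kL$ gadgets, and the resulting families of pairs are disjoint. Every such pair has $(h_u-h_v)^2=4$, so

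$$\kappa^*(M)\ge4k\gamma\,L\,\mathbb EC(N).\tag{D.2}$$

Put $\zeta_m=\mathbb Ee^{-mD}$. For $a\ge0$, the quantity $e^t\sigma(-t-a)$ is at most one and tends to $e^{-a}$ as $t\to\infty$. Hence

$$e^{mt}P(t)\to\zeta_m^k,\qquad e^{mt}C(t)\to\zeta_m^{k-1},\qquad C(t)/P(t)\to1/\zeta_m.$$

For each fixed $t_0$,

$$L\,\mathbb EC(N)\ge\Big(\inf_{t>t_0}\frac{C(t)}{P(t)}\Big)\big(1-L\Pr[N\le t_0]\big).$$

Here $L\Pr[N\le t_0]=L(1-P(t_0))^{L-1}\to0$ as $L\to\infty$. Letting $t_0\to\infty$ afterwards and using (D.1) and (D.2),

$$\liminf_{L\to\infty}\frac{\kappa^*(M)}{\mathrm{FC}(M)}\ge\frac{k}{k+m}\cdot\frac{4\gamma}{\zeta_m}.$$

Given $c<3/I$, Lemma D.1(ii) supplies $b$ and $n$ with $4\gamma/\Pr[D=0]>c$. Since $\zeta_m\downarrow\Pr[D=0]$, some $m$ has $4\gamma/\zeta_m>c$. Taking $k$ and then $L$ large gives $\kappa^*(M)>c\,\mathrm{FC}(M)$. □
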